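\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[T1]{fontenc}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\ty}[1]{\ensuremath{\mathsf{#1}}}

\begin{document}

\title{Explaining Snapshots of Network Diffusions on Trees:\\ A Dichotomy for Sequential Best Responses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the \textsc{Sequential Snapshot} problem of Askalidis, Berry and Subramanian, agents with adoption thresholds best respond one at a time and may deactivate. The task is to decide whether an observed set of adopters can arise from at most $k$ seeds. We prove that this problem is {\sf NP}-complete already on trees of maximum degree 4 with thresholds at most 4. Knowing the seeds does not help: on trees of maximum degree 4 with thresholds in $\{1,2,3\}$, it is {\sf NP}-complete to decide whether best responses can lead from a given state to the unique potential-maximizing equilibrium. The degree bound is exact unless ${\sf P}={\sf NP}$, since both problems are polynomial on graphs of maximum degree 3 and bounded treewidth, for arbitrary thresholds. When the initial state is given, hardness extends to every fixed symmetric $2\times2$ coordination game on trees of bounded degree. For majority dynamics on trees, with no change on ties, reachability is polynomial up to maximum degree 4 and {\sf NP}-complete from maximum degree 5.
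\end{abstract}

\section{Introduction}\label{intro}

Suppose that the agents of a network choose between two technologies and benefit from agreeing with their neighbors. An agent who best responds adopts the new technology, or \textit{activates}, when the number of her neighbors using it reaches her threshold. She \textit{deactivates} when that number falls below her threshold. This is the deterministic Linear Threshold Model with deactivations, and it includes the best-response dynamics of coordination games on networks \cite{morris}.

Askalidis, Berry and Subramanian \cite{abs} posed the inverse problem for this model. Given a \textit{snapshot} $S$ and a budget $k$, is there a set of at most $k$ seeds from which the process can arrive at exactly $S$? Of their four variations, they single out as the hardest \textsc{Sequential Snapshot}, in which agents respond one at a time and all of them may deactivate. They prove it {\sf NP}-hard even for $k=1$. Their reduction embeds an arbitrary graph, so it does not tell us whether the difficulty comes from the network or from the dynamics. Trees are the natural test, since both optimal seeding and source detection have efficient algorithms on trees in standard models of permanent adoption.

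In this work, we show that the dynamics alone are enough to cause hardness, and we find the degree at which this begins. We also study \textsc{Sequential Reachability}, where the seed set is given and only the order of the responses is unknown.
\begin{itemize}
\item Both problems are {\sf NP}-complete on trees of maximum degree 4 (Theorems \ref{reach} and \ref{snap}). For \textsc{Sequential Reachability} this holds even if the snapshot is the unique potential-maximizing equilibrium.
\item Both problems are polynomial on graphs of maximum degree 3 and bounded treewidth. On trees of bounded degree, both are fixed-parameter tractable in the number of seeds (Theorem \ref{easy}).
\item For every fixed symmetric $2\times2$ coordination game, deciding whether a given equilibrium can be reached from a given state is {\sf NP}-complete on trees of bounded degree (Theorem \ref{games}). For majority dynamics on trees, with no change on ties, the boundary lies between degrees 4 and 5.
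\end{itemize}

The obstacle to a hardness proof is that two parts of a tree interact through a single edge, and there is no clock to give the moves on that edge a meaning. We use the \textit{number} of moves instead. We make the dynamics carry identical keys around the tree and spend them on doors, and we limit how often certain nodes can be crossed. An inequality that we call the Cut Lemma shows that no order of responses ending in the snapshot can evade this accounting.

One line of earlier work concerns permanent adoption. The \textsc{Target Set} problem, a variant of influence maximization \cite{kkt}, is polynomial on trees \cite{chen} and on graphs of bounded treewidth \cite{bhln}. Shah and Zaman \cite{sz} compute the maximum likelihood source of an SI epidemic on a regular tree. Closest to our problem, Goles, Montealegre, R\'ios-Wilson and Theyssier \cite{gmrt} show that asynchronous reachability is in {\sf NC} for all freezing dynamics, in which states change in one direction only, when the alphabet, degree and treewidth are bounded. Our results show that tractability fails without freezing, even for unweighted threshold rules on trees.

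A second line allows agents to change their minds. For majority dynamics, Bredereck and Elkind \cite{be} find in polynomial time an order of responses that maximizes the final number of adopters. Neary \cite{neary} describes the lowest and highest equilibria reachable from a given state of a supermodular game, and notes that reaching one strictly between them requires moves in both directions. We show that deciding which equilibria are reachable is hard on trees. Moran \cite{moran}, Ginosar and Holzman \cite{gh}, and Tamuz and Tessler \cite{tt} control majority dynamics on graphs of slow growth. Our algorithm for degree 3 combines the weighted potential of \cite{gh,tt} with dynamic programming over local histories as in \cite{gmrt}. Seeding with deactivations under \textit{simultaneous} responses, where there is no order to choose, is studied in \cite{ber}.

\section{Model}\label{model}

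Let $G$ be an undirected graph on $n$ nodes, with a non-negative integer threshold $t_v$ at each node $v$. A \textit{state} is a set $A$ of active nodes. A \textit{move} either activates an inactive node $v$ that has at least $t_v$ active neighbors, or deactivates an active node $v$ that has fewer than $t_v$. A \textit{run} is a sequence of states $A_0,\ldots,A_T$, each obtained from the previous one by a move. The nodes of $A_0$ are the \textit{seeds}.

Given $(G,S,\vec t,k)$, \textsc{Sequential Snapshot} asks for a run with $|A_0|\le k$ and $A_T=S$. Given $(G,S,\vec t,S_0)$, \textsc{Sequential Reachability} asks for a run with $A_0=S_0$ and $A_T=S$.

\begin{example}\label{star}
Take a star whose center $v$ has threshold 2, with leaves $z,z'$ of threshold 2 and leaves $g,g'$ of threshold 1. From $\{z,z'\}$ we reach $\{g\}$ by letting $v,g,z,z',v$ move in this order. We cannot reach $\{g,g'\}$, although both nodes can be activated. They would both have to be active at the last deactivation of $v$, and then $v$ could not deactivate.
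\end{example}

Write $e(A)$ for the number of edges inside $A$, and let
\[
\Phi(A)=\sum_{v\in A}\Bigl(t_v-\frac12\Bigr)-e(A).
\]
Consider the game in which an inactive agent earns 0 and an active agent $v$ earns her number of active neighbors minus $(t_v-\frac12)$. Its improving best responses are our moves, and $-\Phi$ is its usual potential. Every move lowers $\Phi$ by at least $\frac12$. We may assume $t_v\le\deg(v)+1$, so runs have length $O(n^2)$ and both problems are in {\sf NP}. An \textit{equilibrium} is a state that admits no move.

In a symmetric $2\times2$ coordination game played along the edges, there is a number $q\in(0,1)$ such that an agent prefers to be active when more than a fraction $q$ of her neighbors are active, and inactive when less than that fraction are \cite{morris}. If $q\deg(v)$ is never an integer, this is our model with $t_v=\lceil q\deg(v)\rceil$. In \textit{majority dynamics}, a node may move when more than half of its neighbors disagree with it. If all degrees are odd, this is the case $q=\frac12$.

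A \textit{spell} of a node is a maximal interval of times at which it is active. A spell is \textit{initial} if it starts at time 0. Every other spell starts with an activation. A rooted tree is \textit{attached} to a node $p$ by an edge from its root to $p$, and $p$ is then the parent of that root.

\section{Structural Results}\label{structural}

We first develop a way to account for the help that neighbors give each other. We then use it to analyze the building blocks of our reductions.

\subsection{The Cut Lemma}

Fix a run and a time $\tau$. Let $x_v(\tau)\in\{0,1\}$ indicate whether $v\in A_\tau$, and let $a_v(\tau)$ count the activations of $v$ up to time $\tau$. Being a seed does not count as an activation. For adjacent nodes $u,v$, the \textit{support} that $u$ has given to $v$ up to time $\tau$ is
\[
f_{uv}(\tau)=\#\{\text{activations of $v$ while $u$ is active}\}-\#\{\text{deactivations of $v$ while $u$ is active}\}.
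\]
We omit $\tau$ from statements that hold at all times.

\begin{lemma}\label{basic}
In every run, the following hold for adjacent nodes $u,v$.
\begin{itemize}
\item[(a)] If $u$ and $v$ are not both seeds, then $f_{uv}+f_{vu}=x_ux_v$.
\item[(b)] $f_{uv}\le a_v$.
\item[(c)] If $\tau\le\tau'$, then $|f_{uv}(\tau')-f_{uv}(\tau)|\le a_u(\tau')-a_u(\tau)+x_u(\tau)$. In particular, $f_{uv}\le a_u+x_u(0)$.
\item[(d)] $\sum_{w\in N(v)}f_{wv}\ge a_v+(t_v-1)(x_v-x_v(0))$.
\end{itemize}
\end{lemma}
\begin{proof}
Both sides of (a) start at 0, and every move changes them equally. Part (b) is immediate. For (c), the quantity $f_{uv}$ changes only during spells of $u$, and within one spell its changes alternate between $+1$ and $-1$. The right-hand side counts the spells of $u$ that meet $[\tau,\tau']$. For (d), each activation of $v$ adds at least $t_v$ to the sum, and each of its $a_v+x_v(0)-x_v$ deactivations subtracts at most $t_v-1$.
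\end{proof}

The next lemma turns the obstruction of Example \ref{star} into a budget. A set of nodes that is absent from the snapshot must have received, \textit{at every moment}, one unit of outside support for each of its activations.

\begin{lemma}[Cut Lemma]\label{cut}
Let $A_0,\ldots,A_T$ be a run and let $X$ be a set of nodes disjoint from $A_T$. Suppose that the seeds in $X$ have threshold 1 and are pairwise non-adjacent. Then, at all times,
\[
\sum_{v\in X}\ \sum_{u\in N(v)\setminus X}f_{uv}\ \ge\ \sum_{v\in X}a_v.
\]
\end{lemma}
\begin{proof}
Fix a time $\tau$, let $A=A_\tau\cap X$, and denote the left-hand side by $F$. Sum Lemma \ref{basic}(d) over $X$ and apply Lemma \ref{basic}(a) to the edges inside $X$. This gives
\[
F+e(A)\ \ge\ \sum_{v\in X}a_v+\sum_{v\in A}(t_v-1).
\]
Every node of $A$ deactivates after time $\tau$. Charge each edge inside $A$ to the endpoint that does so first. A node $v$ has at most $t_v-1$ active neighbors when it deactivates, so it is charged at most $t_v-1$ times. Hence $e(A)\le\sum_{v\in A}(t_v-1)$, and the lemma follows.
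\end{proof}

\subsection{Pumps}

We next build trees that supply an exact amount of support. Consider a rooted tree attached to a node $p$. To \textit{switch it on} (or \textit{off}) is to make a sequence of moves inside it, legal for either state of $p$, in which the root moves exactly once and becomes active (or inactive). A \textit{pulse} consists of switching it on and, at any later time, switching it off.

A \textit{doubler} is a rooted tree with a prescribed seed set that contains the root, which can be switched off, on, and off again, ending in a prescribed final state. A \textit{pump of capacity $C$} has a root of threshold 2 that is not a seed, with the following trees attached to it.
\begin{itemize}
\item If $C=1$: two leaves of threshold 2, which are seeds.
\item If $C=2$: two pumps of capacity 1 and a doubler.
\item If $C\ge3$: three pumps whose capacities $C_1,C_2,C_3$ sum to $2C$ and are as equal as possible.
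\end{itemize}
The \textit{simple doubler} is a seed of threshold 2 with two pumps of capacity 1 attached. Its root can deactivate at once, activate when both pumps are switched on, and deactivate when they are switched off. Its final state is empty.

For $C\ge3$ we have $2\le C_i<C$ and $C_i-2\le\frac23(C-2)$. So, with doublers of constant size, a pump has $O(3^{\log_{3/2}C})=O(C^3)$ nodes.

A \textit{locked pump of capacity $C$} has a root of threshold 3, to which we attach two pumps of capacity $C+1$ and a \textit{lock leaf} of threshold 1. The root and the lock leaf are not seeds.

\begin{lemma}\label{pulses}
A pump of capacity $C$ can make $C$ pulses, after which its doublers are in their final states and its other nodes are inactive. A locked pump of capacity $C$ can be \emph{unlocked} while its parent is active, by moves inside it that leave its root inactive. It can then make $C$ pulses.
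\end{lemma}
\begin{proof}
In each pulse of a pump, two children of the root are switched on, unless they are already active, and the root activates. Later these children are switched off and the root deactivates. For $C=1$ we use the two leaves, which can deactivate at any time. For $C=2$, each pulse uses the doubler and one of the two pumps. For $C\ge3$ we have $\sum_i(C-C_i)=C$. So we can leave out exactly one child in each pulse and use child $i$ exactly $C_i$ times.

To unlock a locked pump, switch on its two pumps, and activate the root and then the lock leaf. Switch the pumps off and deactivate the root. The lock leaf stays active, so each further pulse of the two pumps gives a pulse of the root.
\end{proof}

No other use of a pump gives more support. We prove this without any assumption on the doublers, which will matter when the seeds are unknown.

\begin{lemma}\label{capacity}
Let a pump or locked pump of capacity $C$, with root $h$, be attached to a node $p$ that is not a seed. Replace its doublers by arbitrary rooted trees with arbitrary seeds, and keep its other seeds as prescribed. Then $f_{hp}\le C$ throughout every run. For a locked pump, moreover, $h$ is inactive up to and including the first activation of $p$, and so $f_{hp}\le a_p-1$ whenever $a_p\ge1$.
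\end{lemma}
\begin{proof}
The node $h$ is not a seed and $t_h\ge2$. By Lemma \ref{basic}(a) and (d),
\begin{equation}\label{up}
f_{hp}\ \le\ x_h-f_{ph}\ \le\ \sum_{c\text{ child of }h}f_{ch}-a_h.
\end{equation}
For pumps we use induction on $C$. If $C=2$, the two pumps contribute at most 2 to the sum, and the third child contributes at most $a_h$ by Lemma \ref{basic}(b). Hence $f_{hp}\le2$. If $C\ne2$, the sum is at most $2C$. For $C\ge3$ this is the induction hypothesis, and for $C=1$ it follows from Lemma \ref{basic}(c), since the leaves never activate. Adding the inequality $f_{hp}\le a_h$ of Lemma \ref{basic}(c) to \eqref{up} gives $f_{hp}\le C$.

Now take a locked pump with lock leaf $y$. Since $y$ cannot activate before $h$, the first activation of $h$ requires $p$ to be active. This proves the last sentence of the lemma. If $a_h=0$ then $f_{hp}=0$. Otherwise $f_{ph}\ge1-(a_h-x_h)$, and so $f_{hp}\le x_h-f_{ph}\le a_h-1$. Lemma \ref{basic}(d) gives $f_{hy}\ge a_y\ge x_y$, whence $f_{yh}\le0$. Thus \eqref{up} gives $f_{hp}\le2C+2-a_h$. Together these yield $2f_{hp}\le2C+1$, and $f_{hp}$ is an integer.
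\end{proof}

\subsection{A Doubler Whose Seeds Cannot Be Saved}

In \textsc{Sequential Snapshot}, the seeds meant for a simple doubler could be spent elsewhere. We therefore need a doubler whose final state cannot be produced with fewer seeds, whatever its parent does.

The \textit{forced doubler} is the tree with a root of type \ty{R} generated by the following table. Every listed child is a fresh copy. We refer to a node by its type when the copy is clear.

\begin{center}
\begin{tabular}{c|c|l|c|c}
type & threshold & children & prescribed seed & active in final state\\ \hline
\ty{X} & 0 & none & no & yes\\
\ty{L} & 1 & none & no & yes\\
\ty{O} & 3 & \ty{L} & yes & no\\
\ty{Z} & 4 & \ty{L}, \ty{L}, \ty{L} & yes & no\\
\ty{E} & 1 & \ty{Z} & no & yes\\
\ty{D} & 2 & \ty{E}, \ty{Z}, \ty{O} & no & no\\
\ty{Y} & 2 & \ty{D}, \ty{X}, \ty{X} & yes & yes\\
\ty{U} & 2 & \ty{X}, \ty{X} & yes & yes\\
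\ty{P} & 2 & \ty{D}, \ty{Y}, \ty{U} & no & yes\\
\ty{H} & 3 & \ty{P}, \ty{X}, \ty{X} & yes & yes\\
\ty{A} & 2 & \ty{O} & no & no\\
\ty{B} & 3 & \ty{H}, \ty{H}, \ty{L} & no & yes\\
\ty{C} & 2 & \ty{O}, \ty{O} & no & no\\
\ty{R} & 3 & \ty{A}, \ty{B}, \ty{C} & yes & no
\end{tabular}
\end{center}

The subtree of an \ty{H} has 9 prescribed seeds, and the whole tree has 22. An \ty{O} can deactivate at any time and can never activate.

\begin{lemma}\label{forcedworks}
The forced doubler is a doubler.
\end{lemma}
\begin{proof}
First activate the leaves of every \ty{O} and \ty{Z}, and deactivate every \ty{Z}. To \textit{serve} a \ty{D} whose parent is active, activate \ty{D}, activate its \ty{E}, and deactivate its \ty{O}. This \ty{D} can then deactivate once its parent is inactive.

An \ty{H} is switched off as follows. Serve the \ty{D} below \ty{Y}, then deactivate \ty{Y} and this \ty{D}. Activate \ty{P}, using \ty{H} and \ty{U}, and serve the \ty{D} that is its child. Deactivate \ty{U}, \ty{H}, \ty{P} and this \ty{D}, in that order. To switch \ty{H} on again, activate all nodes \ty{X} in its subtree, and then \ty{Y}, \ty{U}, \ty{P}, \ty{H}. The subtree is now in its final state.

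To switch \ty{R} off, activate \ty{A}, \ty{B} and the leaf of \ty{B}, switch both nodes \ty{H} off, and deactivate \ty{B} and then \ty{R}. To switch \ty{R} on, switch both nodes \ty{H} on, and activate \ty{B}, \ty{C} and \ty{R}. To switch it off again, deactivate the children of \ty{A} and \ty{C}, and then \ty{A}, \ty{C} and \ty{R}.
\end{proof}

\begin{lemma}\label{forcedcost}
Let a forced doubler be attached to a node of any graph. Every run that ends with the doubler in its final state has at least 22 seeds in the doubler.
\end{lemma}
\begin{proof}
Call an \ty{O} or a \ty{Z} together with its leaves a \textit{zone}. If the top node of a zone and one of its leaves are ever both inactive, neither can activate again. The leaves end active, so this never happens. In particular, every zone contains a seed.

We claim that the subtree of an \ty{H} contains at least 9 seeds. Suppose it contains at most 8. It has six zones, so we get a contradiction by showing that \ty{Y}, \ty{U} and \ty{H} are seeds.

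Say that a node \textit{clings} if it never deactivates while its parent is active. If a clinging node is inactive at some time in a spell of its parent, it is inactive at the start of that spell. The nodes \ty{X} and \ty{E} cling because of their thresholds.

\textit{The nodes \ty{Z}.} If a \ty{Z} deactivated while its parent was active, one of its leaves would be inactive too. Hence \ty{Z} clings. If \ty{Z} is not a seed, then its three leaves are. With the other five zones this accounts for all 8 seeds, so the parent of \ty{Z} is not a seed. Therefore:
\begin{quote}
$(\ast)$ If a \ty{Z} is inactive at the end of a spell of its parent, then that spell is not initial, and \ty{Z} is inactive at its start.
\end{quote}

\textit{The nodes \ty{D}.} The last spell of the child \ty{E} lasts to the end of the run. By $(\ast)$, it starts with an activation at which \ty{D} is active. Let $I$ be the spell of \ty{D} containing this activation. When \ty{D} deactivates after $I$, the node \ty{E} is active, so the parent of \ty{D} and its child \ty{Z} are inactive. By $(\ast)$, and because \ty{E} clings, $I$ starts with an activation at which \ty{Z} and \ty{E} are inactive. So the parent and \ty{O} are active at the start of $I$.

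It follows that \ty{O} is active at all times before $I$, while \ty{E} is active from the end of $I$ on. Thus \ty{D} has an active child whenever it deactivates, and so \ty{D} clings. Call the spell of the parent that contains the start of $I$ its \textit{serving spell}. This spell starts with \ty{D} inactive, and is followed by a deactivation at which \ty{D} is active. The parent has threshold 2, so all its other neighbors are inactive at the end of the serving spell.

\textit{The node \ty{Y}.} All three children of \ty{Y} are inactive at the start of its serving spell. Hence this spell is initial, and \ty{Y} is a seed. The spell ends with \ty{P} inactive. Every later spell of \ty{Y} starts with an active child, and that child clings. So \ty{Y} clings too.

\textit{The node \ty{U}.} Let $J$ be the serving spell of \ty{P}. The node \ty{Y} is inactive at the end of $J$, and hence at its start. As \ty{Y} is a seed, $J$ is not initial. So \ty{H} and \ty{U} are active at the start of $J$, and both deactivate during $J$. When \ty{U} first does so, its two children are inactive and thus have never been active. Hence \ty{U} is a seed, and it is active from time 0 through the start of $J$.

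\textit{The node \ty{H}.} Consider the spell of \ty{H} that contains the start of $J$. It ends with \ty{P} active, so at most one child \ty{X} of \ty{H} is active during it. The node \ty{P} is inactive at its start, because \ty{P} is inactive just before $J$ and cannot deactivate while \ty{H} and \ty{U} are both active. So this spell starts with at most two active neighbors and must be initial. This proves the claim.

The two subtrees of type \ty{H} and the three zones below \ty{A} and \ty{C} contain at least 21 seeds. The remaining nodes are \ty{R}, \ty{A}, \ty{B}, \ty{C} and the leaf of \ty{B}. Leave out \ty{C}. Each node of the resulting set has fewer neighbors outside the set than its threshold. Since \ty{B} ends active, this set contains a seed as well.
\end{proof}

\section{Hardness}\label{hardness}

We begin with the case of a known seed set.

\begin{theorem}\label{reach}
\textsc{Sequential Reachability} is {\sf NP}-complete on trees of maximum degree 4 with thresholds in $\{1,2,3\}$. This holds even if $S$ has three nodes and is the unique maximizer of the potential $-\Phi$.
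\end{theorem}

We reduce from \textsc{3-Partition} \cite{gj}. We only need the following consequence of its strong {\sf NP}-hardness. Given positive integers $m,B,s_1,\ldots,s_N$ in unary with $\sum_is_i=mB$, it is {\sf NP}-hard to decide whether the \textit{items} $1,\ldots,N$ can be split into $m$ classes, each of total size $B$. Set
\[
H=m^2B,\qquad \Gamma=H+1,\qquad Q=m\Gamma,\qquad W=8Q,
\]
\[
b_j=W+(j-1)\Gamma,\qquad \delta_j=B(1+2+\cdots+j),\qquad\delta_0=0.
\]

A \textit{stage} of \textit{length} $b$ and \textit{gain} $g$ is a path of $b$ nodes called \textit{doors}, followed by one node called a \textit{chest}, of value $b+g$. We concatenate stages into paths $P_0,\ldots,P_N$, each with $m$ stages.
\begin{itemize}
\item Stage $j$ of the \textit{main path} $P_0$ has length $b_j+\delta_j$ and gain $\Gamma$.
\item For each item $i$, stage $j$ of $P_i$ has length $b_j$ and gain $s_i$.
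\end{itemize}
The \textit{skeleton} $K$ is a tree rooted at a node $r$. Start with a path $r,p_1,\ldots,p_N$. Give each $p_i$ a child $\ell_i$, make the first node $q_i$ of $P_i$ a child of $\ell_i$, and make the first node of $P_0$ a child of $p_N$.

Every skeleton node has threshold 2 and is not a seed. With $M=|K|$, we attach trees to the skeleton nodes and assign values as follows. The numbers in parentheses are capacities, and all doublers are simple.

\begin{center}
\begin{tabular}{l|l|l|c}
node & its \textit{engine} & further attachment & value\\ \hline
$r$ & pump $(M)$ & its \textit{store}: a pump $(W)$ & $W$\\
$p_i$ & pump $(M)$ & none & $0$\\
$\ell_i$ & pump $(18Q)$ & none & $0$\\
door & locked pump $(M)$ & its \textit{latch}: a seed leaf of threshold 1 & $-1$\\
chest of value $c$ & pump $(M)$ & its \textit{store}: a locked pump $(c)$ & $c$
\end{tabular}
\end{center}

Finally, attach a path of three \textit{goal} nodes, by one end, to the last chest of $P_0$. They have threshold 1 and are not seeds. Let $S$ consist of the goal nodes, and let $S_0$ be the set of all prescribed seeds. The result is a tree of polynomial size with maximum degree 4 and thresholds in $\{1,2,3\}$.

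The construction is a puzzle with consumable keys, a device familiar from hardness proofs for games \cite{viglietta}. Stores hold keys and each door consumes one. Before stage $j$ of the main path is opened, there are only enough keys to open $j$ stages of $P_i$, for a gain of $js_i$. The small engine of $\ell_i$ allows just one such excursion into $P_i$. So each item must be assigned to one round $j$, and the main path requires the gains of the first $j$ rounds to reach $\delta_j$. As in the reduction for the incremental knapsack problem \cite{bsy}, these nested constraints force an exact partition.

Theorem \ref{reach} follows from Lemmas \ref{complete}, \ref{sound} and \ref{ground}.

\begin{lemma}\label{complete}
If the items can be split into $m$ classes of total size $B$, then $S$ is reachable from $S_0$.
\end{lemma}
\begin{proof}
A \textit{key} at $u$ is an unused pulse of the store of $u$, where $u$ is $r$ or a chest whose store has been unlocked. A door is \textit{open} if its engine is unlocked and its latch is inactive. We open the doors of each path from the top down. Between two openings, all skeleton nodes and all roots of engines and stores are inactive.

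To open a door $v$ with a key at $u$, let $u=v_0,v_1,\ldots,v_d=v$ be the path between them. Its inner nodes are ancestors of $u$ or $v$, so all doors among them are open. Proceed as follows.
\begin{enumerate}
\item Switch on the engine and the store of $u$, activate $u$, and switch both off.
\item For $h=1,\ldots,d-1$, switch on the engine of $v_h$, activate $v_h$, switch the engine off, and deactivate $v_{h-1}$.
\item Activate $v$, using $v_{d-1}$ and the latch. Deactivate $v_{d-1}$ and unlock the engine of $v$.
\item If the skeleton child of $v$ is a chest, activate it using $v$ and one pulse of its engine. Unlock its store and deactivate it.
\item Deactivate $v$ and then its latch.
\end{enumerate}
Each skeleton node has two active neighbors when it activates and one when it deactivates, so all these moves are legal. An opening uses one key, and at most one pulse of each engine.

We work in rounds $j=1,\ldots,m$. Round $j$ starts with $b_j+\delta_{j-1}$ keys. Take the items $i$ of class $j$ one at a time, and open the first $j$ stages of $P_i$, using a key inside $P_i$ whenever there is one. Each of these stages needs at most $b_j$ keys and returns $s_i$ more than it took. After all items of the class we have $b_j+\delta_{j-1}+jB=b_j+\delta_j$ keys. We spend them on stage $j$ of $P_0$, whose chest gives the $b_j+\Gamma+\delta_j$ keys for the next round.

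After round $m$, activate the last chest of $P_0$ as in step 1, activate the goal nodes, and deactivate the chest. Deactivate all latches and lock leaves that are still active. Let every pump attached to a skeleton node or to the root of a locked pump make its remaining pulses. By Lemma \ref{pulses}, the state is now $S$.

It remains to check that no engine runs out. There are fewer than $M$ doors, so capacity $M$ is enough. The engine of $\ell_i$ is used once for each key that enters or leaves $P_i$. Let $i$ be in class $j$. No key leaves $P_i$ before our work on $P_i$ ends, and a key enters only when $P_i$ holds none. Every finished stage has returned more keys than it took. So, when a key enters, the number of earlier entries is at most the number of open doors in the current stage, which is less than $b_j$. Thus at most $b_j$ keys enter, and at most $b_j+js_i$ leave. The total is at most $2W+2(m-1)\Gamma+H<18Q$.
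\end{proof}

\begin{lemma}\label{sound}
Replace the doublers by arbitrary rooted trees. Suppose that some run starts in $S_0$ and ends in $S$ on all nodes outside these trees. Then the items can be split into $m$ classes of total size $B$.
\end{lemma}
\begin{proof}
Call a skeleton or goal node \textit{visited} once it has been activated. Every such node other than $r$ is visited after its parent. Indeed, at the first violation the node has no visited child in the skeleton or the goal, and the root of its locked pump, if it has one, is inactive by Lemma \ref{capacity}. This leaves at most one active neighbor for a skeleton node and none for a goal node, which is too few.

Say that a stage is \textit{cleared} at the time its last door is first activated. The goal is visited, so the stages of $P_0$ are cleared at times $\tau_1<\cdots<\tau_m$. Put $\tau_0=0$. From now on we consider only times up to $\tau_m$, when the goal has not yet been visited.

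For $Y\subseteq K$, let $\pi(Y)$ be the total value of the visited nodes of $Y$. The visited nodes of each path $P_i$ form a prefix. Hence $\pi(P_i)$ is at most the total gain of its cleared stages. At the moment a stage is cleared, $\pi(P_i)$ equals the total gain of the earlier stages minus the length of this one.

\medskip\noindent\textit{Step 1: the budget inequalities.}
By Lemmas \ref{basic}(b) and \ref{capacity}, the support that a skeleton node $v$ has received from its engine and store is at most $a_v+\pi(\{v\})$. For $v=\ell_i$ it is also at most $18Q$. Apply the Cut Lemma to a set $Y\subseteq K$ together with the latches of its doors. For $Y=K$, using either of the two bounds for $\ell_i$, we get
\begin{equation}\label{global}
\pi(K)\ge0,\qquad a_{\ell_i}\le18Q+\pi(K).
\end{equation}
For an item $i$, write $F_i=f_{\ell_iq_i}$. Taking $Y=P_i$ gives $F_i+\pi(P_i)\ge0$. Taking $Y=K\setminus P_i$ gives $f_{q_i\ell_i}+\pi(K\setminus P_i)\ge0$. With Lemma \ref{basic}(a), we obtain
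\begin{equation}\label{local}
-\pi(P_i)\ \le\ F_i\ \le\ 1+\pi(K\setminus P_i).
\end{equation}

\medskip\noindent\textit{Step 2: only the first $j$ stages of an item can be cleared before $\tau_j$.}
The gains of all stages of all items sum to $H$. Suppose that stage $l$ of item $i$ is cleared at a time $\sigma$ with $\tau_{j-1}<\sigma<\tau_j$. At time $\sigma$,
\[
\pi(K)\le W+(j-1)\Gamma+H-b_l=(j-l)\Gamma+H.
\]
Since $\pi(K)\ge0$ and $\Gamma>H$, we have $l\le j$. The same bound gives $\pi(K)<Q$. Also $\pi(P_i)=(l-1)s_i-b_l\le H-W$. By \eqref{global} and \eqref{local},
\begin{equation}\label{atitem}
a_{\ell_i}(\sigma)<19Q,\qquad F_i(\sigma)\ge W-H.
\end{equation}

\medskip\noindent\textit{Step 3: each item is used in at most one round.}
At time $\tau_j$ we have $\pi(P_0)=-W-\delta_j$, and therefore
\begin{equation}\label{atmain}
\pi(K)=\sum_{i=1}^N\pi(P_i)-\delta_j.
\end{equation}
In particular $\pi(K\setminus P_i)\le H$ for each item $i$, so $F_i(\tau_j)\le H+1$ by \eqref{local}.

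Suppose that stages of item $i$ are cleared at times $\sigma<\tau_j<\sigma'<\tau_m$. Then $F_i$ rises from 0 to at least $W-H$, falls to at most $H+1$, and rises to at least $W-H$ again. Applying Lemma \ref{basic}(c) to these three periods gives
\[
a_{\ell_i}(\sigma')\ \ge\ (W-H)+2(W-2H-2)\ =\ 24Q-5H-4\ >\ 19Q,
\]
where we used $Q\ge H+1$. This contradicts \eqref{atitem}.

\medskip\noindent\textit{Step 4: the partition.}
Put item $i$ in class $j$ if one of its stages is cleared between $\tau_{j-1}$ and $\tau_j$. The classes are disjoint by Step 3. Let $y_j$ be the total size of class $j$, so that $\sum_jy_j\le mB$. At time $\tau_j$, an item of class $l\le j$ has at most $l$ cleared stages by Step 2, and every other item has none. So \eqref{global} and \eqref{atmain} give
\[
\varepsilon_j:=\sum_{l=1}^jl\,(y_l-B)\ \ge\ 0\qquad(j=1,\ldots,m).
\]
Summation by parts yields
\[
0\ \ge\ \sum_{j=1}^m(y_j-B)\ =\ \sum_{j=1}^{m-1}\frac{\varepsilon_j}{j(j+1)}+\frac{\varepsilon_m}{m}.
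\]
Hence every $\varepsilon_j$ is 0, and every $y_j$ equals $B$. The classes then contain all the items.
\end{proof}

\begin{lemma}\label{ground}
In the tree with simple doublers, $S$ is the unique minimizer of $\Phi$.
\end{lemma}
\begin{proof}
In a tree, each connected component $Y$ of a state contributes $1+\sum_{v\in Y}(t_v-\frac32)$ to $\Phi$. The only negative terms come from nodes of threshold 1, namely latches, lock leaves and goal nodes. A component with one node contributes at least $\frac12$. In a larger component, pair each latch or lock leaf with its parent. These pairs are disjoint and have non-negative sums. So every component without goal nodes contributes a positive amount.

A component with both goal nodes and other nodes contains the last chest of $P_0$, which is unpaired. It contributes at least $1-\frac32+\frac12=0$. A component $Y\subseteq S$ contributes $1-|Y|/2$, which is negative only for $Y=S$. Hence $\Phi(A)\ge-\frac12$ for every state $A$, with equality only for $A=S$.
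\end{proof}

Theorem \ref{reach} also applies to likelihoods. Suppose that the responding agent is chosen uniformly at random at each step. The probability of ending in the equilibrium $S$ is positive exactly when $S$ is reachable. So on trees of maximum degree 4, no polynomial-time algorithm approximates this probability within any multiplicative factor unless ${\sf P}={\sf NP}$.

We now let the seed set be unknown.

\begin{theorem}\label{snap}
\textsc{Sequential Snapshot} is {\sf NP}-complete on trees of maximum degree 4 with thresholds in $\{0,\ldots,4\}$.
\end{theorem}
\begin{proof}
In the tree above, replace every simple doubler by a forced doubler. Every prescribed seed $z$ outside the doublers is a leaf of threshold 1 or 2. Raise its threshold by one and give it a child $z'$ of threshold 1, called its \textit{tag}. The new snapshot consists of the goal nodes, the tags, and the final states of the doublers. The budget $k$ is the number of tags plus 22 times the number of doublers.

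Suppose that a partition exists. Take the prescribed seeds, activate all tags, and follow the proof of Lemma \ref{complete}, which applies by Lemma \ref{forcedworks}. This produces the snapshot from $k$ seeds.

Conversely, consider a run that produces the snapshot from at most $k$ seeds. If $z$ and $z'$ are ever both inactive, they stay inactive, which is impossible since $z'$ is in the snapshot. So every pair $\{z,z'\}$ contains a seed. By Lemma \ref{forcedcost} and the choice of $k$, each pair contains exactly one, and there are no other seeds outside the doublers.

Since $z$ and $z'$ are never both inactive, $z'$ is active whenever $z$ moves. So the moves of $z$ remain legal if we delete $z'$ and restore the old threshold. If $z$ is not a seed, we make it one and let it deactivate before all other moves. This is legal because its parent is not a seed. Doing this for every pair gives a run to which Lemma \ref{sound} applies, so a partition exists.
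\end{proof}

For a known seed set, hardness does not depend on agents having different preferences.

\begin{theorem}\label{games}
For every fixed symmetric $2\times2$ coordination game there is a $\Delta$ for which the following problem is {\sf NP}-complete: given a tree with all degrees in $\{1,\Delta\}$, an initial state and an equilibrium, decide whether the equilibrium is reachable. For majority dynamics one can take $\Delta=5$.
\end{theorem}
\begin{proof}
Let $q\in(0,1)$ be the critical fraction of the game. Choose $\Delta$ such that $q\Delta$ is not an integer and $\theta=\lceil q\Delta\rceil$ satisfies $3\le\theta\le\Delta-2$. For $q=\frac12$ take $\Delta=5$. Leaves then have threshold 1, and nodes of degree $\Delta$ have threshold $\theta$.

Consider a star with $\Delta-1$ leaves, attached by its center to another node. If all nodes of the star start in the same state, none of them can ever move. In the tree of Theorem \ref{reach}, every node has $t_v\le3$ and $\deg(v)\le t_v+2$. So we can attach to each node $v$ exactly $\theta-t_v\ge0$ active stars and $\Delta-\deg(v)-(\theta-t_v)\ge0$ inactive stars. Now $v$ has degree $\Delta$, and with threshold $\theta$ it has the same moves as before. Add the active stars to both $S_0$ and $S$. The new target is an equilibrium, because $S$ was one by Lemma \ref{ground}.
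\end{proof}

\section{\textsc{Snapshot} Problem on Graphs of Small Degree}\label{small}

The reduction needs nodes that move polynomially many times. We show that such nodes cannot exist at smaller degrees or with few seeds, and that the problems then become tractable.

\begin{theorem}\label{easy}
\textsc{Sequential Snapshot} and \textsc{Sequential Reachability} can be solved
\begin{itemize}
\item[(a)] in polynomial time on graphs of maximum degree 3 and bounded treewidth, for arbitrary thresholds;
\item[(b)] in polynomial time on trees of maximum degree 4, when the moves are those of majority dynamics;
\item[(c)] in time $2^{O(k)}n^{O(1)}$ on trees of bounded degree, for arbitrary thresholds, where $k$ bounds the number of seeds.
\end{itemize}
\end{theorem}

The theorem follows by combining the next lemma with Lemmas \ref{cubic}, \ref{majority} and \ref{fewseeds}, respectively.

\begin{lemma}\label{dp}
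On graphs of bounded degree and bounded treewidth, both problems can be solved in time $2^{O(\lambda)}n^{O(1)}$ when restricted to runs in which each node moves at most $\lambda$ times. This holds for threshold and for majority dynamics.
\end{lemma}
\begin{proof}
Compute a tree decomposition of bounded width \cite{bodlaender}, and add to each bag the neighbors of its nodes. The result is a tree decomposition with bags of bounded size, in which every closed neighborhood lies in some bag.

A \textit{history} of a bag consists of initial states for its nodes and a word that lists their moves in order, with each node occurring at most $\lambda$ times. We require the final states to agree with $S$, and the initial states to agree with $S_0$ if it is given. We also require the moves of every node whose closed neighborhood lies in the bag to be legal. Each bag has $2^{O(\lambda)}$ histories. Two histories are \textit{compatible} if their restrictions to the common nodes are equal.

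A run induces compatible histories. Conversely, suppose that adjacent bags have been given compatible histories. Two words with the same restriction to the intersection of their alphabets can be merged into a word that restricts to both: between consecutive common letters, write the private letters of the first word and then those of the second. Merging along the decomposition gives a single word that restricts to every chosen history. Each of its moves is checked in some bag, so it is a run.

A bottom-up pass now finds a compatible choice with the fewest seeds, counting each seed in the highest bag that contains it.
\end{proof}

For majority thresholds and odd degrees, a logarithmic bound as in the next lemma follows from \cite[Theorem 1.5]{tt}. The same weighting handles all thresholds.

\begin{lemma}\label{cubic}
In a graph of maximum degree 3, each node moves at most $18\lceil\log_2n\rceil+9$ times in any run.
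\end{lemma}
\begin{proof}
We may assume that the graph is connected. Fix a node $r$. If $t_r=0$ or $t_r>\deg(r)$, then $r$ moves at most once, so assume otherwise. Give an edge weight $2^{-d}$ if its nearer endpoint is at distance $d$ from $r$. There are at most $3\cdot2^d$ such edges. The edges with $d\ge\lceil\log_2n\rceil$ weigh at most $\frac32$ together. So the total weight $\omega$ is at most $3\lceil\log_2n\rceil+\frac32$.

Let $\omega_v$ be the total weight of the edges at $v$. Put $\theta_r=t_r-\frac12$. For $v\ne r$, put $\theta_v=0$ if $t_v\le1$, put $\theta_v=\omega_v/2$ if $t_v=2$ and $\deg(v)=3$, and put $\theta_v=\omega_v$ otherwise. Weights at a common node differ by a factor of at most 2, so at a node of degree 3 any two edges weigh at least as much as the third. In all cases, the edges from $v$ to active neighbors weigh at least $\theta_v$ when $v$ activates, and at most $\theta_v$ when it deactivates.

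Hence $\sum_{v\in A}\theta_v$ minus the weight of the edges inside the current state $A$ never increases. This quantity lies in $[-\omega,2\omega]$, and each move of $r$ lowers it by at least $\frac12$. So $r$ moves at most $6\omega$ times.
\end{proof}

\begin{lemma}\label{majority}
Under majority dynamics on a tree of maximum degree 4, each node moves at most $4\lceil\log_2n\rceil+1$ times in any run.
\end{lemma}
\begin{proof}
Root the tree at the node $r$ in question, and give its edges weight 1. If $v\ne r$ has $c$ children and its parent edge has weight $w$, give each of its child edges weight $w/\max\{2,c\}$. The edges from depth $d$ to depth $d+1$ weigh at most 4 together and at most $2^{-d}$ each. So the total weight is at most $4\lceil\log_2n\rceil+1$.

At every node, any strict majority of the edges carries at least half of their weight. This is clear at $r$ and at degrees 1 and 2. At the other nodes the weights are proportional to $(2,1,1)$ or $(3,1,1,1)$. So the total weight of the edges whose endpoints disagree never increases, and each move of $r$ lowers it by at least 1.
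\end{proof}

\begin{lemma}\label{fewseeds}
In a run on a tree with at most $k$ seeds, each node deactivates at most $k$ times, and so moves at most $2k+1$ times.
\end{lemma}
\begin{proof}
Root the tree at the node $r$ in question. \textit{Mark} every deactivation of $r$, and every deactivation of another node made while its parent is active. Consider a non-initial spell of $v$ that is followed by a marked deactivation. The node $v$ has fewer active neighbors at the end of this spell than at its start, and its parent, if it has one, is active at the end. So some child deactivated during the spell, and that deactivation is marked.

Thus the number of marks of $v$ is at most $x_v(0)$ plus the total number of marks of its children. By induction, it is at most the number of seeds in the subtree of $v$.
\end{proof}

Exchanging the two states on one side of the bipartition of a tree turns majority dynamics into the single-flip local search for \textsc{Max-Cut}. So, by Theorems \ref{games} and \ref{easy}, deciding whether this search can lead from a given cut to a given local optimum of an unweighted tree is polynomial for maximum degree 4 and {\sf NP}-complete for maximum degree 5.

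\section{Conclusions and Open Problems}\label{conclusions}

When agents respond one at a time and may deactivate, explaining a snapshot is hard even on a network without cycles, and even if the seeds are known. For every fixed bound $w\ge1$ on the treewidth, both problems are polynomial up to maximum degree 3 and {\sf NP}-complete from maximum degree 4.

Several questions remain. Our reduction gives no multiplicative gap in the number of seeds, so the minimization problem on trees may admit an approximation scheme. Locked pumps use threshold 3, and we do not know the complexity on trees when all thresholds are at most 2. Finally, for majority dynamics we have located the boundary only when the seeds are known. Is \textsc{Sequential Snapshot} also hard under majority dynamics on trees of maximum degree 5?

\end{document}
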